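# Safe and Stable Adaptive Formation Control from Relative Measurements on Fixed and Switching Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies formation control of agents with unknown parameters when each agent measures only a weighted sum of displacements from its neighbors and no messages are exchanged. The main result concerns scalar discrete-time agents with a known linear part whose poles lie in the closed unit disc, a known control direction, and a bounded uncertainty that is a known Lipschitz function of unknown parameters. The directed sensing graph may switch arbitrarily, with nonzero weights bounded above and away from zero. We prove that convergence can be guaranteed if and only if all but finitely many of the graphs are rooted at an anchor. One protocol handles every such sequence without excitation, parameter bounds, or knowledge of the network. This is an existence result: the protocol has growing memory and very large constants. For a fixed rooted graph in continuous time, we show that the standard gradient law for integrators converges for all bounded regressors exactly when the graph is reversible. We then give a simple law with bounded gains that works on every fixed rooted graph for agents with matched, locally Lipschitz uncertainty. The resulting error bounds guarantee safety when the reference trajectories have the corresponding clearance.

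## I. Introduction

Teams of autonomous agents are deployed for sensing, inspection and search, and these tasks often require a prescribed formation. Underwater, indoors or in space, most members of a multi-agent system (MAS) cannot measure where they are. They can only sense their displacement from a few others.

Three difficulties then arise together. The dynamics contain unknown parameters, so the controllers must adapt. Obstacles must be avoided during adaptation. Finally, sensing is one-directional and changes over time. An agent that sees a relative error cannot tell whether its own model or a neighbor's is at fault.

Solano-Castellanos, Fisher and Annaswamy [1] combine adaptive control with a reference model that is filtered by a Control Barrier Function (CBF). Their design needs an undirected graph, the absolute state of every agent, parameter bounds, and a known settling time. The settling time is removed for a single plant in [2]. We keep the idea of tracking a safe reference and ask how little information the adaptive layer needs.

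Existing designs cover parts of this question. Gradient laws driven by relative errors are available for undirected graphs [3]. On directed graphs, the law of [4] leaves a residual error, and [5, Example 2.2] singles out the asymmetry of the Laplacian as the obstacle. The designs in [5] and [6] obtain convergence by using each agent's own state. The protocol in [7] needs only relative states, but assumes known linear dynamics. Robust designs on fixed directed graphs confine the error to a prescribed set [8] or remove it by discontinuous feedback [9]. In discrete time, large gain cannot replace learning. Under directed switching, even ordinary consensus has no common quadratic Lyapunov function [10].

This paper makes three contributions.

1. For the discrete-time agents described in the abstract, Theorem 1 determines exactly which switching directed graphs allow adaptive formation control. To our knowledge, no earlier protocol achieves convergence under such switching from relative measurements alone, with arbitrary bounded regressors.
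2. For continuous-time integrators on a fixed rooted graph, Theorem 2 shows that the gradient law can produce unbounded errors on every non-reversible graph, whatever its gains.
3. For the agent class of [1] with locally Lipschitz nonlinearities, Theorem 3 gives convergence and a prescribed error tube, with bounded gains, on every fixed rooted graph.

Section II contains preliminaries and Section III states the problem. Section IV presents the controllers, and Section V gives analytical examples. The proofs are in the appendix.

## II. Preliminaries

### A. Graph Theory and MAS Sensing

The agents are $\mathcal V=\{1,\dots,M\}$. An additional node $0$, the *anchor*, represents a landmark or leader. A graph $\mathcal G$ is a set of weights $a_{ij}\ge0$, for $i\in\mathcal V$ and $j\in\mathcal V\cup\{0\}$, with $a_{ii}=0$. Agent $i$ senses node $j$ if $a_{ij}>0$.

**Definition 1:** The Laplacian $L\in\mathbb R^{M\times M}$ is given by $(Lv)_i=\sum_{j=0}^Ma_{ij}(v_i-v_j)$, where $v_0=0$.

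**Definition 2:** The graph is *rooted* if a directed path leads from every agent to the anchor. It is *reversible* if there are $\pi_i>0$ with $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j\in\mathcal V$.

If $\mathcal G$ is rooted, then $L$ is a nonsingular M-matrix, and the following facts hold [11, Ch. 6]. The inverse $L^{-1}$ is entrywise nonnegative, and $\tau=L^{-1}\mathbf 1$ is positive. The matrix $-KL$ is Hurwitz for every positive diagonal $K$. There are $\pi_i>0$ such that
$$\sum_i\pi_iv_i(Lv)_i\ge|v|^2\quad\text{for all }v.\tag{1}$$
If $\mathcal G$ is not rooted, then $L$ is singular. Indeed, $L$ is then block triangular, and the block of agents with no path to the anchor has zero row sums.

*Notation:* $|\cdot|$ is the Euclidean norm, and $\mathsf S$ is the delay $(\mathsf Sx)(t)=x(t-1)$.

### B. Control Barrier Functions (CBFs)

Let the safe set be $\mathcal S=\{\mathbf x:h(\mathbf x)\ge0\}$, where $\mathbf x$ is the joint state and
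$$|h(\mathbf x)-h(\mathbf z)|\le c_h\max_i|x_i-z_i|.$$
This covers both obstacles and collisions between agents.

**Definition 3:** A reference trajectory $\mathbf z(t)$ has *clearance* $\varepsilon$ if $h(\mathbf z(t))\ge c_h\varepsilon$ for all $t$.

For a known reference model, a feasible CBF filter applied to $h-c_h\varepsilon$ preserves an initial clearance [12], [1]. We take the reference as given and do not address its feasibility or deadlocks.

## III. The Control Problem

The reference trajectories $z_i$ are planned in advance. Let $e_i=x_i-z_i$ and $e_0=0$. The only measurement of agent $i$ is
$$y_i=\sum_{j=0}^Ma_{ij}\big[(x_i-x_j)-(z_i-z_j)\big]=\sum_{j=0}^Ma_{ij}(e_i-e_j).\tag{2}$$

On switching graphs $\mathcal G(t)$ we consider the scalar agents
$$D_i(\mathsf S)x_i(t)=\lambda_iu_i(t)+f_i(\theta_i,t),\qquad t=1,2,\dots\tag{3}$$
Here $D_i(\mathsf S)=\prod_{j=1}^r(1-\mu_{ij}\mathsf S)$ is a known real polynomial, with $r\ge1$ and $|\mu_{ij}|\le1$. This includes integrator chains of any order, for which only relative positions are measured. The gain $\lambda_i>0$ and the parameter $\theta_i\in\mathbb R^\nu$ are unknown. When choosing $u_i(t)$, the agent knows $y_i(s)$ for $s<t$ and the functions $f_i(\cdot,s)$ for $s\le t$.

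**Assumption 1:** There is a number $b\ge1$, unknown to the agents, such that for all $i$ and $t$:

- $\lambda_i$ and all nonzero weights $a_{ij}(t)$ lie in $[1/b,b]$;
- $\|\theta_i\|_\infty$, $|f_i(\theta_i,t)|$, $|D_iz_i(t)|$ and the initial errors $|e_i(1-r)|,\dots,|e_i(0)|$ are at most $b$;
- $|f_i(\theta,t)-f_i(\theta_i,t)|\le b\|\theta-\theta_i\|_\infty$ whenever $\|\theta-\theta_i\|_\infty\le1$.

The basic example is $f_i=\theta_i^T\omega_i(t)$ with any bounded regressor $\omega_i$.

On a fixed graph we consider the agents of [1], now heterogeneous, and their reference models:
$$\dot x_i=A_ix_i+B\big[\Lambda_iu_i+\Xi_i\omega_i(x_i,t)\big],\qquad\dot z_i=A_mz_i+B\bar u_i.\tag{4}$$

**Assumption 2:** The matrix $A_m$ is known and Hurwitz, and $B$ is known with full column rank. The matrices $A_i=A_m+BK_i$, $\Lambda_i$ and $\Xi_i$ are unknown, and $\Lambda_i$ is positive diagonal. The input $\bar u_i$ is bounded and measurable. The known function $\omega_i$ is measurable in $t$. On bounded sets of $x$, it is bounded and Lipschitz in $x$, uniformly in $t$.

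The problem is to choose bounded inputs so that $e_i(t)\to0$, with a bound on $e_i$ that is known in advance and can serve as the clearance.

## IV. Safe and Stable Adaptive Controllers

Section IV-A treats switching graphs and contains the main result. Section IV-B treats fixed graphs, and Section IV-C derives the safety guarantees.

### A. Stable Formation Control on Switching Graphs

*1) A common inequality:* The weights in (1) change with the graph. A sufficiently high power removes the need for them.

**Lemma 1:** For all $M$ and $b$ there is a $p_0$ with the following property. For every odd $p\ge p_0$ and every rooted graph with nonzero weights in $[1/b,b]$,
$$\sum_iv_i^p(Lv)_i\ge\frac1p\|v\|_\infty^{p+1}\quad\text{for all }v\in\mathbb R^M.\tag{5}$$

*Proof:* See Appendix A.

It therefore suffices for each agent to keep $\sum_te_i^py_i$ small, although it never observes $e_i$. We achieve this by defensive forecasting [13], [14], in which a decision is chosen so that a family of bets cancels. The bets use the multiplicative update of [15].

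*2) Adaptive controller:* We drop the agent index. Let $\xi(t)=e(t)/\lambda$ for $t\ge1$, and $\xi(t)=0$ otherwise. For $\vartheta=(\theta,\vartheta_0,\dots,\vartheta_r)\in\mathbb R^{\nu+r+1}$, define
$$d(\vartheta,t)=\vartheta_0\big[Dz(t)-f(\theta,t)\big]+\vartheta_t,$$
where $\vartheta_t=0$ for $t>r$. Then (3) becomes
$$D\xi(t)=u(t)-d(\vartheta^\star,t).\tag{6}$$
The vector $\vartheta^\star$ consists of the true $\theta$, the number $1/\lambda$, and $r$ terms that account for the initial errors.

Each agent proceeds through its own stages $k=1,2,\dots$. Stage $k$ uses the constants
$$q=2k,\qquad\delta=2^{-k},\qquad X=2^{10rk^3},\qquad R=X/\delta.\tag{7}$$
For $n\ge0$, it also uses the thresholds, leakage rates and parameter grids
$$\ell_n=\frac{X}{(1+\delta)^n},\qquad\alpha_n=\Big(\frac{\delta^2\ell_n}{R}\Big)^q,\qquad\Theta_n=\big(\alpha_n^{r+1}\mathbb Z\cap[-k,k]\big)^{\nu+r+1}.\tag{8}$$

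Let $D_\alpha(\mathsf S)=D((1-\alpha)\mathsf S)$. From its whole input history, with zero conditions for $t\le0$, the agent computes the leaky dead-reckoning estimates
$$\bar\xi=D_{\alpha_0}^{-1}u,\qquad\hat\xi_{n,\vartheta}=D_{\alpha_n}^{-1}\big(u-d(\vartheta,\cdot)\big),\quad\vartheta\in\Theta_n.$$
Each pair $(n,\vartheta)$ places the bet
$$\psi_{n,\vartheta}(t)=\Psi\left(\frac{\bar\xi(t)+\operatorname{sat}\big(\hat\xi_{n,\vartheta}(t)-\bar\xi(t)\big)}{\ell_n}\right).\tag{9}$$
Here $\operatorname{sat}$ clips to $[-X/2,X/2]$. The function $\Psi$ is odd, equals $0$ on $[0,1]$, equals $1$ on $[1+\delta,\infty)$, and is linear in between.

At the start of each stage the weights are set to $W_{n,\vartheta}=2^{-n-1}/|\Theta_n|$, where $|\Theta_n|$ is the number of grid points. At time $t$ the agent does the following.

1. It chooses $u(t)$ so that $\bar\xi(t)$ is the smallest point of $[-X/2,X/2]$ satisfying
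$$\sum_{n<t}\ \sum_{\vartheta\in\Theta_n}W_{n,\vartheta}\,\psi_{n,\vartheta}(t)=0.\tag{10}$$
2. It observes $y(t)$. If the sum of $|y(s)|^q$ over the current stage, including $s=t$, exceeds $R^q$, then stage $k+1$ starts at time $t+1$.
3. Otherwise, for all $n<t$ and $\vartheta\in\Theta_n$, it updates
$$W_{n,\vartheta}\leftarrow W_{n,\vartheta}\big(1+\delta\,\psi_{n,\vartheta}(t)\,y(t)/R\big).\tag{11}$$

Equation (10) has a solution. Every estimate equals $u(t)$ plus known terms, so the argument of $\operatorname{sat}$ does not depend on $u(t)$. The left side of (10) is thus continuous in $\bar\xi(t)$, nonpositive at $-X/2$, and nonnegative at $X/2$. Moreover, $|y(t)|\le R$ whenever (11) is applied. Hence the weights remain positive, and by (10) their sum remains $1$.

**Theorem 1:** Consider the agents (3) with measurements (2), under Assumption 1.

(i) Suppose that $\mathcal G(t)$ is rooted at all but $N<\infty$ steps, and that every agent runs the protocol above. Then there are finite $q$ and $E$, depending only on $M,r,\nu,b,N$, such that
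$$\sum_{t\ge1}\|e(t)\|_\infty^q\le E^q,\qquad|u_i(t)|\le E.$$
In particular, $\|e(t)\|_\infty\le E$ and $e(t)\to0$.

(ii) Suppose that infinitely many $\mathcal G(t)$ are not rooted. Then there are bounded scalar regressors $\omega_i$ such that, for $f_i=\theta\omega_i(t)$, every deterministic causal controller has $\limsup_t\|e(t)\|_\infty\ge1/2$ for some $\theta\in\{0,1\}$. This holds even for a central controller that receives all the $y_i$ and knows everything except $\theta$.

*Proof:* See Appendix B.

**Remark 1:** The protocol does not use $M$, $b$ or $N$. No dwell time or excitation is required, and the graphs and regressors may be chosen by an adversary.

**Remark 2:** For known integrators, it is enough that the union of the graphs over bounded time windows be rooted [16]. Part (ii) shows that adaptation with arbitrary regressors requires strictly more.

**Remark 3:** Each step is a finite computation, but its size grows with $t$. The bound $E$ from the proof grows like a tower of exponentials in $M$. Theorem 1 therefore settles solvability and does not provide a practical design.

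### B. Stable Formation Control on a Fixed Graph

*1) The gradient law:* For scalar integrators, the standard law based on relative errors [5, Example 2.1] gives
$$\dot e_i=u_i+\theta_i\omega_i(t),\qquad u_i=-\kappa_iy_i-\hat\theta_i\omega_i,\qquad\dot{\hat\theta}_i=\gamma_i\omega_iy_i.\tag{12}$$

**Theorem 2:** Fix a rooted graph and any constants $\kappa_i,\gamma_i>0$.

(i) If the graph is reversible, then for all bounded measurable regressors the solutions of (12) are bounded and $e(t)\to0$.

(ii) Suppose that the graph is not reversible, $e(0)=0$, and $\hat\theta_i(0)\ne\theta_i$ for all $i$. Then for every $\bar\omega>0$ there are smooth regressors with $|\omega_i|,|\dot\omega_i|\le\bar\omega$ for which $e$ is unbounded.

*Proof:* See Appendix C.

Part (i) is the usual Lyapunov argument. Part (ii) is a network counterpart of the instability of adaptive loops that are not positive real [17].

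*2) Adaptive controller:* For the agents (4), let $A_m^TP+PA_m=-I$ and $F=(B^TPB)^{-1}B^TP$. Agent $i$ stacks $z_i$, $\bar u_i$ and $\omega_i(z_i,t)$ into a regressor $\phi$, which does not involve $x_i$. Fix $\gamma,\rho>0$. Each component $u$ of $u_i$ is computed from the corresponding component $\sigma$ of $Fy_i$ by
$$\dot\zeta=-\zeta+\phi,\qquad\dot{\hat\theta}=-\gamma\zeta\sigma,\qquad u=\hat\theta^T\phi-\big(\kappa+\gamma|\zeta|^2\big)\sigma,\tag{13}$$
$$\kappa(t)=\int_0^t\sigma^2\,ds+\max_{s\le t}\frac{\rho}{\rho-|\sigma(s)|}.\tag{14}$$

**Theorem 3:** Let Assumption 2 hold, let the graph be fixed and rooted, and let $\|Fy_i(0)\|_\infty<\rho$ for all $i$. Then (4), (13), (14) has a unique solution on $[0,\infty)$. All signals, including the gains $\kappa$, are bounded, and $e_i(t)\to0$. Moreover,
$$|e_i(t)|\le c_0\big(|e_i(0)|+\rho\tau_i\big)\quad\text{for all }t\ge0,\tag{15}$$
where $c_0$ depends only on $A_m$ and $B$.

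*Proof:* See Appendix D.

**Remark 4:** Regressor filtering was used in [18] to remove a symmetry condition from centralized multivariable adaptive control. The two terms of (14) are an adaptive coupling gain [7] and a monotone form of the funnel gain [19]. The new point is that their combination converges on any fixed rooted graph, without knowledge of the graph or of parameter bounds.

### C. Safe and Stable Formation Control

**Corollary 1:** The joint state remains in $\mathcal S$ in each of the following cases.

(i) Theorem 3 applies, $\mathbf z(0)=\mathbf x(0)$, and the reference has clearance $c_0\rho\max_i\tau_i$.

(ii) Theorem 1(i) applies and the reference has clearance $E$.

(iii) The agents $\dot x_i=\lambda_iu_i+\theta_i^T\omega_i(t)$ are sampled with period $T_s$, hold their inputs, and apply the protocol of Theorem 1 to $x_i/T_s$. The signals $\omega_i$ and $\dot z_i$ are bounded and known one period ahead, and $\mathbf z(0)=\mathbf x(0)$. All sampled graphs are rooted, and the weights and $\lambda_i$ satisfy Assumption 1. The reference has clearance $E'T_s$, for a constant $E'$ independent of $T_s$.

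If also $z_i\to x_i^\star$, then $x_i\to x_i^\star$, along the sampling instants in case (iii).

*Proof:* See Appendix E.

**Remark 5:** In (i), the clearance is independent of the unknown parameters and can be made arbitrarily small through $\rho$, given a bound on $\tau$. Unlike in [1], no settling time is needed, and the adaptive layer does not restrict the relative degree of $h$.

## V. Examples

*Two agents in a line.* Let agent 1 sense the anchor and agent 2 sense agent 1, with unit weights. This graph is not reversible. In (12), put $J_i=(\theta_i-\hat\theta_i)^2/(2\gamma_i)$. Along $e_1=\epsilon\sin\varpi t$ and $e_2=-\epsilon\cos\varpi t$, equation (23) shows that $\dot J_1$ has mean $-\kappa_1\epsilon^2/2$, while $\dot J_2$ has mean $\epsilon^2(\varpi/2-\kappa_2)$. At high frequency, the parameter error of agent 2 grows much faster than that of agent 1 shrinks.

*Why Lemma 1 needs high powers.* Form a chain with unit weights whose values start at $1$ and follow $s\mapsto\max\{0,s-s^{-p}/p\}$ until they reach the anchor's value $0$. Each agent senses the next node and contributes at most $1/p$ to the left side of (5).

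Until the anchor is reached, $\beta=p(1-s)$ increases by at least $\exp\beta$ per step. The chain therefore has at most $m$ agents if $p\le T_{m-1}$, where $T_0=1$ and $T_{j+1}=\exp T_j$. Let all remaining agents have the value $p/(p+1)$ and sense the first agent. Each of them contributes at most $-1/(4p)$.

The total is negative when $M>5m$, so tower growth of $p_0$ is unavoidable in Lemma 1. Averaging over relabelings shows that fixed positive weights $\pi_i$ cannot help. In particular, for $M\ge6$ no single choice of weights in (1) covers all rooted trees.

## VI. Conclusions

We studied adaptive formation control from relative measurements without communication. For the agents (3), convergence can be guaranteed exactly when the switching graph is eventually rooted at every step, and one protocol covers all such sequences. On a fixed graph, the gradient law requires reversibility, whereas the filtered law requires only rootedness and keeps the agents (4) in a prescribed tube.

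It remains open whether the switching problem can be solved with fixed memory and moderate constants. Unknown linear parts under switching and persistent measurement noise are also not covered.

## Appendix

### A. Lemma 1

Normalize $\|v\|_\infty=1$ and put $s_i=|v_i|$. Every edge satisfies
$$v_i^p(v_i-v_j)\ge s_i^p(s_i-s_j)\ge-s_i^p(1-s_i)\ge-1/p.$$
There are at most $M^2$ edges. It thus suffices to find one with $s_i^p(s_i-s_j)>K/p$, where $K=b(M^2b+1)$.

Define $\bar\beta_0=0$, $\bar\beta_{l+1}=\bar\beta_l+K4^{\bar\beta_l}$, and $p_0=2\bar\beta_M$. Suppose that $p\ge p_0$ and no such edge exists. Take a path $i_0,\dots,i_m=0$ with $s_{i_0}=1$ and $m\le M$, and put $\beta_l=p(1-s_{i_l})$.

We claim that $\beta_l\le\bar\beta_l$, which is true for $l=0$. If it holds for $l$, then $\beta_l\le p/2$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, we get $s_{i_l}^p\ge4^{-\bar\beta_l}$. Therefore
$$\beta_{l+1}-\beta_l=p(s_{i_l}-s_{i_{l+1}})\le K4^{\bar\beta_l},$$
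which proves the claim. At the anchor, $p=\beta_m\le\bar\beta_M\le p/2$, a contradiction. ∎

### B. Theorem 1

**Part (i).** Constants $C$, and the meaning of "$k$ large," depend only on $M,r,\nu,b,N$. Assumption 1 gives such a constant $b'$ that bounds $\|\vartheta^\star\|_\infty$ and $|d(\vartheta^\star,t)|$, and satisfies
$$|d(\vartheta,t)-d(\vartheta^\star,t)|\le b'\|\vartheta-\vartheta^\star\|_\infty\quad\text{if }\|\vartheta-\vartheta^\star\|_\infty\le1.$$
Put $\Gamma=2Mb$, so that $|y_i|\le\Gamma\|e\|_\infty$. We write $X_j,R_j$ for the constants of stage $j$.

*Step 1: Dead reckoning.* For $0<\alpha\le1$, the filters $D_\alpha$ and $D_\alpha^{-1}$ have sup-norm gains at most $2^r$ and $\alpha^{-r}$. Also,
$$D_\alpha^{-1}D=\prod_{j=1}^r(1-H_j),\qquad H_j=\frac{\alpha\mu_j\mathsf S}{1-(1-\alpha)\mu_j\mathsf S}.$$
Every nonempty product of the $H_j$ is strictly causal. Its kernel has absolute sum at most $1$ and entries of modulus at most $\alpha$. Expanding the product, and using (6) and Hölder's inequality, gives
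$$\Big|\xi(t)-D_\alpha^{-1}\big(u-d(\vartheta^\star,\cdot)\big)(t)\Big|\le2^r\alpha^{1/q}\Big(\sum_{s<t}|\xi(s)|^q\Big)^{1/q}.\tag{16}$$

*Step 2: Input bounds.* At all times when an agent is in a stage at most $k$, the signal $\bar\xi$ formed with the constants of stage $k$ satisfies
$$|\bar\xi(t)|\le X_k/2,\qquad|u(t)|\le2^rX_k.\tag{17}$$
We use induction on $k$. During stage $k$, the first bound holds by construction. During earlier stages,
$$|\bar\xi|\le\alpha_0^{-r}2^rX_{k-1}\le X_k/2,$$
because $\alpha_0=2^{-6k^2}$ and $X_k/X_{k-1}\ge2^{10rk^2}$. The second bound follows from $u=D_{\alpha_0}\bar\xi$.

*Step 3: The induction in time.* Fix $k$ large. From now on we use the constants of stage $k$, and we put $p=q-1\ge p_0$. Define
$$\mathcal E(T)=\Big(\sum_{t=1}^T\|e(t)\|_\infty^q\Big)^{1/q}.$$
We prove that $\mathcal E(T)\le R/\Gamma$ for all $T$. This is trivial for $T=0$. Assume it for $T-1$.

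Every agent then has $\sum_{s<T}|y(s)|^q\le R^q$, so it is in a stage at most $k$ at all times $t\le T$. It also has $\sum_{s<T}|\xi(s)|^q\le R^q$.

Fix an agent. Let $\vartheta^{(n)}$ be $\vartheta^\star$ rounded toward zero on the grid of spacing $\alpha_n^{r+1}$. This point lies in $\Theta_n$ once $k\ge b'$. Write $\hat\xi_n=\hat\xi_{n,\vartheta^{(n)}}$. For $t\le T$ and $k$ large, (16) and $\alpha_n\le\delta^2\ell_n$ give
$$\begin{aligned}|\xi-\bar\xi|&\le2^r\delta^2X+b'\alpha_0^{-r}\le X/4,\\|\xi-\hat\xi_n|&\le2^r\delta^2\ell_n+b'\alpha_n\le\delta\ell_n\quad\text{for all }n.\end{aligned}\tag{18}$$
With (17), this gives $|\xi(t)|\le X$, and hence $\|e(t)\|_\infty\le bX$. It also shows that the saturation in (9) is inactive for the pairs $(n,\vartheta^{(n)})$. Their bets are therefore $\psi_n=\Psi(\hat\xi_n/\ell_n)$.

*Step 4: The bets reproduce $\xi^p$.* By (18), each $\psi_n$ is zero or has the sign of $\xi$. It vanishes if $|\xi|\le(1-\delta)\ell_n$, and has modulus $1$ if $|\xi|\ge(1+2\delta)\ell_n$. Put
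$$c_n=\ell_n^p-\ell_{n+1}^p,\qquad Q=\sum_{n\ge0}c_n\psi_n.$$
Then $|Q|=\sum_nc_n|\psi_n|$. Since $\sum_{n\ge m}c_n=\ell_m^p$ and $|\xi|\le\ell_0$,
$$\frac{|\xi|^p}{(1+\delta)^p(1+2\delta)^p}\le|Q|\le\frac{|\xi|^p}{(1-\delta)^p}.$$
For $k$ large we have $p\delta\le1/2$, and it follows that
$$|Q-\xi^p|\le3p\delta|\xi|^p,\qquad|Q|\le2|\xi|^p.\tag{19}$$

*Step 5: The bound for one agent.* Split the times $t\le T$ into three sets. The set $\mathcal T_1$ contains the steps at which one of the agent's stages ends. The sets $\mathcal T_2$ and $\mathcal T_3$ contain the remaining steps of the stages below $k$ and of stage $k$, respectively.

The set $\mathcal T_1$ has at most $k$ elements, so it contributes at most $k\Gamma(bX)^q$ to $\sum_te_i^py_i$.

On the part of $\mathcal T_2$ in stage $j$, the $2j$-norm of $y$ is at most $R_j$, and so is its $q$-norm. Since $\sum_{j<k}R_j\le X$, Hölder's inequality bounds the contribution of $\mathcal T_2$ by $X\mathcal E(T)^p$.

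On $\mathcal T_3$, put $s_t=\delta\psi_n(t)y(t)/R$, so that $|s_t|\le\delta$. The weight of $(n,\vartheta^{(n)})$ never exceeds $1$. Hence
$$\sum_{t\in\mathcal T_3,\ t>n}\ln(1+s_t)\le\ln\big(2^{n+1}|\Theta_n|\big)\le Ck^2(n+1).$$
The last bound uses $|\Theta_n|\le(3k\alpha_n^{-r-1})^{\nu+r+1}$ and $\ln(1/\alpha_n)\le6k^2(n+1)$. Now $\ln(1+s_t)\ge s_t-\delta|s_t|$, and the steps $t\le n$ add at most $n$ to the sum of $s_t-\delta|s_t|$. Therefore
$$\sum_{\mathcal T_3}\big(\psi_ny-\delta|\psi_ny|\big)\le Ck^2(n+1)R/\delta.$$
Multiply by $c_n$ and sum over $n$, using $\sum_nc_n(n+1)=\sum_n\ell_n^p\le2X^p/\delta$. By (19),
$$\sum_{\mathcal T_3}\xi^py\le5p\delta\sum_{\mathcal T_3}|\xi|^p|y|+Ck^2\delta^{-3}X^q.\tag{20}$$
Multiplying (20) by $\lambda_i^p$ and adding the other two contributions yields
$$\sum_{t\le T}e_i^py_i\le5p\delta\Gamma\,\mathcal E(T)^q+X\mathcal E(T)^p+Ck^28^k(bX)^q.\tag{21}$$

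*Step 6: The network.* Apply Lemma 1 at the rooted steps, and use $\|e\|_\infty\le bX$ at the others. This gives
$$\sum_i\sum_{t\le T}e_i^py_i\ge\frac1p\mathcal E(T)^q-N(1+M\Gamma)(bX)^q.$$
For $k$ large, $5Mp\delta\Gamma\le1/(2p)$. Summing (21) over the agents then gives
$$\frac1{2p}\mathcal E(T)^q\le MX\mathcal E(T)^p+Ck^28^k(bX)^q.\tag{22}$$
One of the two terms on the right is at least half the left side. Since $q=2k$, either case implies $\mathcal E(T)\le CkX$. For $k$ large, this is at most $2^kX/\Gamma=R/\Gamma$, which closes the induction.

Thus no agent passes stage $k$. Together with (17), this proves (i) with $E=\max\{R/\Gamma,2^rX\}$.

**Part (ii).** At each non-rooted step, choose $v(t)\in\ker L(t)$ with $\|v(t)\|_\infty=1$. Put $v(t)=0$ at all other times, including $t\le0$. The regressors $\omega_i=D_iv_i$ are bounded.

Compare $\theta=0$ and $\theta=1$ from the same initial state. As long as the inputs agree, the errors differ by $v(t)$, so the measurements agree. By induction, the inputs agree forever. The two error sequences are therefore at distance $1$ infinitely often. ∎

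### C. Theorem 2

Put $\tilde\theta_i=\theta_i-\hat\theta_i$, $v_i=\tilde\theta_i\omega_i$, $J_i=\tilde\theta_i^2/(2\gamma_i)$ and $K=\operatorname{diag}(\kappa_i)$. Then
$$\dot e=-KLe+v,\qquad\dot J_i=-v_iy_i=-\dot e_iy_i-\kappa_iy_i^2.\tag{23}$$

**Part (i).** Let $\Pi=\operatorname{diag}(\pi_i)$ with the weights of Definition 2. The matrix $\Pi L$ is a symmetric nonsingular M-matrix, so it is positive definite. The function $V=\frac12e^T\Pi Le+\sum_i\pi_iJ_i$ satisfies $\dot V=-\sum_i\pi_i\kappa_iy_i^2$. Hence the solution and $\dot e$ are bounded and $e\in\mathcal L_2$. Barbalat's lemma gives $e\to0$.

**Part (ii).** We prescribe a smooth $e(t)$ and define $v$ and $J_i$ by (23). Suppose that all $J_i$ remain positive. Let $\tilde\theta_i=\pm\sqrt{2\gamma_iJ_i}$ keep its initial sign, and set $\omega_i=v_i/\tilde\theta_i$. This produces the solution of (12) for these regressors, and
$$\dot\omega_i=\dot v_i/\tilde\theta_i+\gamma_iv_i^2y_i/\tilde\theta_i^3.\tag{24}$$
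We build $e$ from two kinds of smooth, compactly supported pieces.

*Pumping pieces.* Let $\mathcal W$ be the subspace of vectors $w_i=\sum_{j\in\mathcal V}a_{ij}\Omega_{ij}$ with $\Omega$ antisymmetric. A vector $\pi$ is orthogonal to $\mathcal W$ exactly when $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$. Stiemke's lemma states that a subspace orthogonal to no strictly positive vector contains a nonzero nonnegative vector. So some $\Omega$ gives $w\ge0$ with, say, $w_1>0$.

By concatenating loops in coordinate planes, choose a smooth curve $c$ supported in $(0,1)$ with $\int c_j\dot c_i\,dt=\Omega_{ij}$. Traverse $e(t)=m^{-1}c(t/\epsilon)$ a total of $m^2$ times. By (23), $J_i$ changes by
$$w_i-\epsilon\kappa_i\int_0^1(Lc)_i^2\,dt.$$
It never falls more than $O(\epsilon+m^{-2})$ below its starting value. For fixed $\epsilon$, the signals $v$, $\dot v$ and $y$ are $O(1/m)$.

Take $\epsilon$ small and then $m$ large. The piece raises $J_1$ by at least $w_1/2$ and lowers each $J_i$ by as little as we wish. By (24), it also satisfies the regressor bounds.

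*Bursting pieces.* Take the response of $\dot e=-KLe+v$ to a smooth bump in $v_1$ alone, scaled so that $|e|$ exceeds a given level. The response decays exponentially, and we cut it off smoothly at a late time.

For $i\ne1$, the signals $v_i,\dot v_i$ and the variation of $J_i$ are then as small as we wish. The signals $v_1,\dot v_1,y_1$ and the variation of $J_1$ are bounded independently of the cutoff time. If $J_1$ is large enough at the start, it stays above $J_1(0)$, and (24) gives the regressor bounds.

Now alternate finitely many pumping pieces with bursts of levels $1,2,\dots$, each burst lasting at least one time unit. Choose the permitted losses to be summable, so that $J_i\ge J_i(0)/2$ at all times. The resulting $e$ is unbounded. ∎

### D. Theorem 3

The running maximum is a causal Lipschitz map in the sup norm. Picard iteration therefore gives a unique maximal solution on some $[0,t^\star)$, with $|\sigma|<\rho$ in every channel. Its states and gains are locally Lipschitz. If they are bounded, then $|\sigma|$ stays away from $\rho$ and $t^\star=\infty$.

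*Step 1: The tube.* Let $\xi_i=Fe_i$ and $\eta_i=e_i-B\xi_i$. For each input component, stacking over the agents gives $\sigma=L\xi$. Since $L^{-1}\ge0$, we have $\|\xi_i\|_\infty\le\rho\tau_i$.

From $FB=I$ we get $\dot\eta_i=(I-BF)A_me_i$. Also $B^TP\eta_i=0$. Therefore
$$\frac d{dt}\eta_i^TP\eta_i=-|\eta_i|^2+2\eta_i^TPA_mB\xi_i\le-\tfrac12|\eta_i|^2+2\|PA_mB\|^2|\xi_i|^2.\tag{25}$$
This proves (15) on $[0,t^\star)$, so the $x_i$ are bounded.

Each scalar channel satisfies
$$\dot\xi=\lambda(u-\theta^T\phi)+g.$$
Here $\lambda$ is a diagonal entry of $\Lambda_i$. The terms $\theta^T\phi$ and $g$ are the corresponding components of
$$\Lambda_i^{-1}\big[\bar u_i-K_iz_i-\Xi_i\omega_i(z_i,t)\big]\quad\text{and}\quad FA_ie_i+\Xi_i\big[\omega_i(x_i,t)-\omega_i(z_i,t)\big].$$
By Assumption 2, $|g|$ is at most a constant times $|e_i|$. With (25), this gives a constant $c_1$ such that, summing over all channels,
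$$\sum\int_0^t(\xi+g)^2\le c_1\Big(1+\sum\int_0^t\xi^2\Big).\tag{26}$$

*Step 2: Square integrability.* In each channel, put $\tilde\theta=\hat\theta-\theta$ and $w=\xi/\lambda-\tilde\theta^T\zeta$. By (13),
$$\dot w=-w-\kappa\sigma+(\xi+g)/\lambda.$$
For a constant $\kappa_\star\ge1$, let
$$\bar\kappa=\max\{\kappa,\kappa_\star\},\qquad V=\frac{|\tilde\theta|^2}{2\gamma}+\frac{w^2}{2\bar\kappa}.$$
Since $\bar\kappa$ is nondecreasing, Young's inequality gives, almost everywhere,
$$\begin{aligned}\dot V&\le-\frac{\xi\sigma}\lambda+\Big(1-\frac\kappa{\bar\kappa}\Big)w\sigma-\frac{w^2}{\bar\kappa}+\frac{w(\xi+g)}{\lambda\bar\kappa}\\&\le-\frac{\xi\sigma}\lambda+\frac{(\xi+g)^2}{2\lambda^2\kappa_\star}+\frac{\kappa_\star}2\sigma^2\mathbf 1_{\{\kappa<\kappa_\star\}}.\end{aligned}$$
By (14), the last term has integral at most $\kappa_\star^2/2$.

Multiply by $\pi_i\lambda$, with $\pi_i$ from (1), then sum over the channels and integrate. By (1), the first terms contribute at most $-\sum\int\xi^2$. By (26), for $\kappa_\star$ large the second terms contribute at most $\frac12(1+\sum\int\xi^2)$. Hence $\tilde\theta$ is bounded, and $\xi$ and $\sigma$ are square integrable on $[0,t^\star)$. By (25), so is $e$.

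*Step 3: Bounded gains.* Fix an input component, and put $\chi_i=\lambda_i\kappa_i\sigma_i$. By Steps 1 and 2,
$$\dot\sigma=-L\chi+\beta(t),\qquad\|\beta(t)\|_\infty\le\bar\beta,$$
for some constant $\bar\beta$. Let $m(t)=\max_i|\chi_i|/\tau_i$.

Consider a time at which $m>\bar\beta+\rho^3$ and at which $m$ and all $\sigma_i,\kappa_i$ are differentiable. Let $i$ attain the maximum, and suppose by symmetry that $\chi_i>0$. The off-diagonal entries of $L$ are nonpositive, so
$$(L\chi)_i\ge m(L\tau)_i=m.$$
Thus $\dot\sigma_i<-\rho^3$. The running maximum in (14) then has derivative zero, so $\dot\kappa_i=\sigma_i^2$. Since $\kappa_i\ge1$,
$$\frac d{dt}(\kappa_i\sigma_i)\le\sigma_i^3+\dot\sigma_i<0.$$
It follows that $m(t)\le\max\{m(0),\bar\beta+\rho^3\}$. So $\kappa|\sigma|$ is bounded in every channel, and hence so is
$$\frac\rho{\rho-|\sigma|}=1+\frac{|\sigma|}{\rho-|\sigma|}\le1+\frac{\kappa|\sigma|}\rho.$$
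Together with $\sigma\in\mathcal L_2$, this bounds $\kappa$. All signals are therefore bounded and $t^\star=\infty$. Finally, $e\in\mathcal L_2$ and $\dot e$ is bounded, so $e\to0$. ∎

### E. Corollary 1

If $\max_i|e_i|\le\varepsilon$ and the reference has clearance $\varepsilon$, then $h(\mathbf x)\ge h(\mathbf z)-c_h\varepsilon\ge0$. Cases (i) and (ii) follow from (15) and Theorem 1(i).

In case (iii), the sequence $x_i(tT_s)/T_s$ satisfies (3) with $D_i=1-\mathsf S$. Its regressor is the mean of $\omega_i$ over one period. Assumption 1 holds with $b$ independent of $T_s$. Theorem 1 thus gives $|u_i|\le E$, and $|e_i|\le ET_s$ at the sampling instants. Since $|\dot e_i|$ is bounded independently of $T_s$, we obtain $|e_i|\le E'T_s$ at all times.

In each case, convergence to $x_i^\star$ follows from the convergence of $e_i$ to zero. ∎
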